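# Critical Coupling and Capacity for Sequential Firing in Large Adaptive Oscillator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a large network of non-identical Kuramoto oscillators can fire in sequence under spike-timing-dependent plasticity with conserved total input $\hat K$, and how many sequences it supports. We use the model of Picallo and Riecke, with the jump of its plasticity function at antiphase smoothed and with the single-synapse bound above $\hat K$. The natural frequencies are the quantiles of a density on an interval that is bounded above and away from zero. The potentiation window $\tau_p$ is narrow but fixed, and the network has any size $N\ge\tau_p^{-4}$. We prove that sequential firing sets in at $\hat K\simeq B_cN/\tau_p$, with an explicit constant $B_c$ that is exact as $\tau_p\to0$. Below this coupling there is no sequential state. Above it, the number of firing sequences that are stable under sufficiently slow plasticity lies between $(c/\tau_p)^N$ and $(C/\tau_p)^N$. All sequential states have the same explicit frequency up to $O(\tau_p^2)$. Each stable one can be learned from arbitrary initial weights by imposing its phases for a finite time.

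## I. Introduction

In many neural circuits the cells fire one after another in a reproducible order. A prominent example is the circuit that times bird song [1], and chains of successively firing pools are a classical model of cortical activity [2]. Any mechanism for such sequences raises two questions. How strong must the coupling be to overcome the heterogeneity of the cells? How many different sequences can one network sustain? For synchrony, the first question is answered by Kuramoto's formula for the critical coupling in terms of the frequency distribution [3,4].

A natural mechanism for sequences is spike-timing-dependent plasticity (STDP), which strengthens inputs that arrive shortly before a spike [5]. In oscillator networks STDP alone favors feedforward structures entrained by the fastest oscillator [6,7]. Experiments indicate, however, that the total input to a neuron can be conserved [8], and this forces the network to contain loops. Fiete et al. [1] showed in simulations that competition of this kind generates sequences.

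Picallo and Riecke [9] introduced a Kuramoto model with STDP and conserved input. In simulations with 20 oscillators they found hundreds of splay states, each with a different firing order. They analyzed the ring ordered by natural frequency, assuming a potentiation window $\tau_p\ll1/N$, so that each oscillator has a single input. This ring requires a total input $\hat K>N^2(\omega_{\max}-\bar\omega)/2\pi$. The window, however, is a property of the synapse and does not shrink as the network grows. In a large network about $N\tau_p$ inputs compete within it, and the ring description does not apply.

Later work on adaptive oscillators includes sufficient conditions for synchronization, also with conservation laws [10,11], and analyses of multi-cluster states [12] and of a continuum limit [13] for sinusoidal plasticity rules. Exponentially many attractors are known for plastic star networks [14] and for designed networks with fixed weights [15]. Sequences of phase patterns can be programmed by switching the weights [16]. To our knowledge, none of this gives the onset or the number of firing sequences maintained by ongoing STDP in a large all-to-all network.

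Here we answer both questions for the model of [9], smoothed at antiphase, with a narrow fixed window and $N\ge\tau_p^{-4}$. The critical coupling grows like $N$ rather than $N^2$. Above it, and for slow plasticity, the stable sequences carry $\log(1/\tau_p)+O(1)$ nats per oscillator. The key is an exact recursion along the firing order, which holds because the exponential window has no memory. The stable states that we construct resemble closed synfire chains, with of order $1/\tau_p$ volleys among which the oscillators can be distributed with great freedom.

Section II defines the model and states the theorem. Section III derives the critical coupling and the upper bound. Section IV constructs the sequences and proves that they are stable and can be learned. Section V concludes, and two estimates are given in the appendices.

## II. The Model

Let $\hat Kw_{ij}$ be the strength of the link from oscillator $j$ to oscillator $i$, with $w_{ij}\ge0$ and $\sum_{j\ne i}w_{ij}=1$. The equations of [9] read

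$$\dot\theta_i=\omega_i+\frac{\hat K}{N}\sum_{j\neq i}w_{ij}\sin(\theta_j-\theta_i),\tag{1}$$

$$\tau\dot w_{ij}=f_{ij}-w_{ij}S_i,\qquad f_{ij}=(A-w_{ij})p_{ij}-w_{ij}d_{ij},\qquad S_i=\sum_{l\ne i}f_{il}.\tag{2}$$

Here $A=\alpha/\hat K$, where $\alpha$ is the bound on a single synapse. As in [9] we take $A>1$. Write $\delta=\tau_p$, and let $\varphi=\theta_j-\theta_i\in(0,2\pi)$ be the lead of $j$ over $i$. The windows for potentiation and depression are

$$p_{ij}=\chi(\varphi)e^{-\varphi/\delta},\qquad d_{ij}=d(\varphi).$$

In [9], with the central window set to zero as in their large networks, $\chi$ is the indicator of $(0,\pi)$ and $d=e^{-(2\pi-\varphi)/\tau_d}$ on $[\pi,2\pi)$. That rule has an exponentially small jump at $\varphi=\pi$, which we smooth. We fix $\varphi_0\in(1,\pi)$ and a $C^1$ function $0\le\chi\le1$ that equals 1 on $[0,1]$, is positive on $[0,\varphi_0)$, and vanishes on $[\varphi_0,\infty)$. The function $d\ge0$ is any $C^1$ function on $(0,2\pi)$ that vanishes on $(0,\varphi_0]$. The rule can thus agree with the original one outside an arbitrarily short arc at antiphase.

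The natural frequencies are $\omega_j=Q\big(\frac{j-1}{N-1}\big)$, where $Q:[0,1]\to[\omega_-,\omega_+]$ is an increasing bi-Lipschitz bijection. Linear $Q$ gives the equally spaced frequencies of [9].

A *sequential state* is a solution $\theta_i=\Omega t+\phi_i$ with constant weights and distinct phases, in which every oscillator has another one ahead of it by less than $\varphi_0$. Its *firing sequence* is the cyclic order of the phases. It is *stable* if it is exponentially stable, up to a common rotation of the phases, for all sufficiently large $\tau$. How large $\tau$ must be may depend on all other parameters, including $N$.

The relevant control parameter is $B=\hat K\delta/N$. Define

$$\Omega_*(B)=B+\frac{\int_0^1Q\,e^{-Q/B}}{\int_0^1e^{-Q/B}}.\tag{3}$$

The derivative of the quotient is a variance divided by $B^2$, so $\Omega_*$ increases strictly from $\omega_-$ to $\infty$. Let $B_c$ be the unique solution of

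$$\Omega_*(B_c)=\omega_+.\tag{4}$$

For equally spaced frequencies, $b=(\omega_+-\omega_-)/B_c$ solves $b=2(1-e^{-b})$, which gives $B_c\approx0.6275\,(\omega_+-\omega_-)$.

**Theorem.** *Fix $Q$, $\chi$, $A>1$ and $B\ne B_c$. There are $\delta_0,c,C>0$ such that the following holds for all $\delta\le\delta_0$, all $N\ge\delta^{-4}$ and $\hat K=BN/\delta$.*

1. *If $B<B_c$, there is no sequential state.*
2. *If $B>B_c$, every sequential state has $|\Omega-\Omega_*(B)|\le C\delta^2$, and these states have at most $(C/\delta)^N$ firing sequences.*
3. *If $B>B_c$, at least $(c/\delta)^N$ firing sequences are realized by stable sequential states. These are splay states: up to a rotation, their $i$-th phase lies within $C\delta$ of $2\pi i/N$.*
4. *Let a stable sequential state be given and let $\tau$ be large. If its phases are imposed for a sufficiently long time, starting from any weights, and are then released, the network converges to that state up to a rotation.*

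Throughout, $c$ and $C$ denote positive constants that depend only on $Q,\chi,A,B$ and may change from line to line. We always take $\delta$ small.

## III. Critical Coupling

### A. Exact Relations

Number the oscillators by increasing phase. Put $u_i=\phi_i/\delta$ and $L=2\pi/\delta$, and extend by $u_{i+N}=u_i+L$. Write

$$t_{ij}=u_j-u_i,\quad g_i=u_i-u_{i-1},\quad p(t)=\chi(\delta t)e^{-t},\quad s(t)=\frac{\sin\delta t}{\delta}.$$

At a fixed point of (2) we have $f_{ij}=w_{ij}S_i$. If $p_{ij}>0$, this reads $(A-w_{ij})p_{ij}=w_{ij}S_i$, which forces $S_i>0$. Links with $p_{ij}=0$ then have weight zero. Hence in a sequential state

$$w_{ij}=\frac{A\,p(t_{ij})}{S_i+p(t_{ij})},\qquad j>i.\tag{5}$$

Given the phases, $S_i>0$ is uniquely fixed by $\sum_jw_{ij}=1$. We have $S_i=\sum_j(A-w_{ij})p_{ij}=A\sum_jp_{ij}+O(1)$. The ratio of $w_{ij}$ to $p_{ij}/\sum_lp_{il}$ lies in $[\frac{A-1}A,\frac A{A-1}]$ and equals $1+O(\max_lw_{il})$.

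Let $\omega_{(i)}$ be the natural frequency at position $i$. The phases form a sequential state exactly when all gaps $g_i$ are below $\varphi_0/\delta$ and

$$Y_i:=\sum_{j>i}w_{ij}s(t_{ij})=\frac{\Omega-\omega_{(i)}}{B}\qquad\text{for all }i.\tag{6}$$

We compare the weights with a purely exponential law. For any configuration of phases define

$$E_i=\sum_{j>i}e^{-t_{ij}},\qquad P_{ij}=\frac{e^{-t_{ij}}}{E_i},\qquad\langle F\rangle_i=\sum_{j>i}P_{ij}F_j,$$

$$q_i=P_{i-1,i}=\frac1{1+E_i},\qquad y_i=\langle u\rangle_i-u_i,\qquad V_i=E_ie^{y_i}.$$

The lack of memory of the exponential gives

$$E_{i-1}=e^{-g_i}(1+E_i),\qquad\langle F\rangle_{i-1}=q_iF_i+(1-q_i)\langle F\rangle_i.\tag{7}$$

The first relation gives $\prod_{i=1}^N(1-q_i)=e^{-L}$. Together with the second, applied to $F=u$, this yields

$$g_i=y_{i-1}-y_i+q_iy_i,\qquad\sum_{i=1}^Nq_iy_i=L,\qquad\sum_{i=1}^Nq_i\le L.\tag{8}$$

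Consequently $V_{i-1}=(V_i+e^{y_i})e^{-q_iy_i}$. Since $q_i=e^{y_i}/(V_i+e^{y_i})$, this is equivalent to

$$V_i-V_{i-1}=(y_i-1)e^{y_i}-D(q_i,y_i),\qquad D(q,y)=e^y\,\frac{e^{-qy}-1+qy}{q}.\tag{9}$$

Note that $0\le D\le qy^2e^y/2$. Summing (9) around the circle removes all reference to the firing order, and this is the origin of (3).

### B. Frequency and Number of Sequences

Consider any sequential state. We first show that its weights are concentrated at distances $t=O(1)$.

Choose $i$ so that $[u_i,u_i+1]$ contains the largest number $n_0$ of points. Then $n_0\ge N/L\ge2$, and no unit interval contains more points. Hence $\sum_jp_{ij}\ge(n_0-1)/e$ and $\sum_jp_{ij}t_{ij}\le Cn_0$, so $Y_i\le C$. By (6) the same bound holds for every $i$. Since $s(t)\ge ct$ on the support of $p$, we obtain

$$\sum_jp_{ij}t_{ij}\le C_1\sum_jp_{ij}\qquad\text{for all }i,$$

with a constant $C_1$. In particular all gaps are at most $C_1$.

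Put $J=3C_1$. By Markov's inequality, the sum of $p_{ij}$ over $t_{ij}>J$ is at most half the sum over $t_{ij}\le J$. Let $H(x)$ be the sum of $e^{-u_j}$ over $x<u_j\le x+J$. Apply the last bound to the largest $i$ with $u_i\le x$, using that $\chi(\delta t)=1$ for $t\le2J+C_1$. This gives $H(x+J)\le H(x)/2$ for every real $x$. Therefore

$$\sum_{j:\,t_{ij}>t}P_{ij}\le Ce^{-ct}.\tag{10}$$

We will repeatedly use

$$|\chi(\delta t)-1|+\delta|\chi'(\delta t)|\le C\delta^2t^2,\qquad|s(t)-t|\le\delta^2t^3,\qquad|s'(t)-1|\le\delta^2t^2.\tag{11}$$

From (5), (10) and (11) we get $\max_jw_{ij}\le Cq_{i+1}$ and

$$Y_i=\frac{\sum_jp(t_{ij})s(t_{ij})}{\sum_jp(t_{ij})}+O(q_{i+1})=y_i+O(\delta^2+q_{i+1}).\tag{12}$$

Now sum (9) over a period and use (8) and (12):

$$\frac1N\sum_i(Y_i-1)e^{Y_i}=O(\delta^2+L/N)=O(\delta^2).$$

By (6), the left side equals

$$\frac{1}{BN}\Big(\sum_ie^{Y_i}\Big)\Big(\Omega-B-\frac{\sum_j\omega_je^{-\omega_j/B}}{\sum_je^{-\omega_j/B}}\Big).$$

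Since $Y_i>0$, it follows that $\Omega=\Omega_*(B)+O(\delta^2)$. Positivity of the $Y_i$ also requires $\Omega>\omega_+$, which is impossible for $B<B_c$ and small $\delta$. This proves part 1 and the frequency formula.

To count the sequences, define for $u_{i-1}\le x\le u_i$

$$\tilde Y(x)=\frac{\sum_{j\ge i}p(u_j-x)s(u_j-x)}{\sum_{j\ge i}p(u_j-x)}.$$

The factor $e^x$ cancels, so (10) and (11) give $\tilde Y'=-1+O(\delta^2)<0$. By (12), $\tilde Y(u_{i-1})=Y_{i-1}+O(q_i)$ and $\tilde Y(u_i)=Y_i+O(q_i+q_{i+1})$. Hence $Y_i-Y_{i-1}\le C(q_i+q_{i+1})$.

By (6) and (8), the total variation of $\omega_{(i)}$ around the cycle is then at most $CL$. The successive differences of the oscillator labels therefore form an integer vector of $\ell^1$-norm at most $CNL$. Read from label 1, this vector determines the sequence. The number of such vectors is at most

$$2^N\binom{N+\lceil CNL\rceil}{N}\le(C/\delta)^N.$$

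This completes part 2.

## IV. Multiplicity of Stable Sequences

Let $B>B_c$, and let $\nu$ be the distribution of $(\Omega_*-Q)/B$. It has a density between two positive constants on an interval $[\eta_-,\eta_+]$. By (3) and (4),

$$\int(\eta-1)e^\eta\,d\nu=0,\qquad0<\eta_-<1<\eta_+.\tag{13}$$

Positivity of the gaps in (8) allows $y_i$ to fall abruptly with $i$, but to rise only slowly. We therefore build the sequence from repeated cells. Each cell has a dense *volley*, in which the faster oscillators fire first, and a sparse *ramp*, which leads back gradually.

The cell has a small parameter $\epsilon$ and a large parameter $m$. We choose $\epsilon$ first, then $m$, then $\delta$. In this section and in the appendices, $c$ and $C$ are independent of all three. Constants $c_\epsilon,C_\epsilon$ may depend on $\epsilon$, and $O(\cdot)$ may depend on $\epsilon$ and $m$. All bounds are uniform in $N$ and in the choice of sequence.

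### A. Volleys and Ramps

Put $a(\eta)=e^{-\eta}/\eta$, which is a decreasing function. We construct periodic Lipschitz functions $\eta(x)$ and $v(x)$, and a *mass* $\mu$, such that

$$\frac{v'}{v}=1-\frac1\eta,\qquad d\mu=a(\eta)v\,dx,\qquad\text{and hence}\qquad\frac{dv}{d\mu}=(\eta-1)e^\eta.\tag{14}$$

This is the continuum form of (9). The mass will count oscillators.

*The ramp.* Let $\eta$ increase piecewise linearly from $\eta_-$ at $x_-$ to $\eta_+$ at $x_+$, with $\eta(0)=1$. Its slope is $\epsilon^6$ on the *plateau* $[-\epsilon^{-2},0]$ and $\epsilon$ elsewhere. Set $v(0)=1$.

On the plateau, $|\eta-1|\le\epsilon^4$ and $1\le v\le2$. At distance $x$ from the plateau, $v\ge e^{c\epsilon x^2}$. In particular $v_\pm:=v(x_\pm)\ge e^{c/\epsilon}$. Let $\nu_1$ be the image of the ramp's mass under $\eta$. It has a bounded density, so $m\nu-\nu_1\ge m\nu/2$ for large $m$.

*The volley.* Starting at $x_+$, let $\eta$ decrease from $\eta_+$ to $\eta_-$ as a function of $\mu$, with mass distribution $m\nu-\nu_1$. Define $v$ and then $x$ by (14). By (13), $v$ ends at the value $v_-$, so the cell can be repeated. It has mass $m$, mass distribution $m\nu$, and some length $\Lambda$.

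On the volley, $v$ is a concave function of $\mu$. Its maximum is at most $Cm$ and exceeds both end values by at least $cm$. From either end up to the maximum, $v$ thus exceeds its end value by at least $c$ times the mass traversed. Since $dx/v=d\mu/(av^2)$, we get

$$\int_{\text{volley}\,\cap\{v\ge v_0\}}\frac{dx}{v}\le\frac C{v_0}\qquad\text{for every }v_0>0.\tag{15}$$

We call the initial part of the volley on which $v\ge v_+$ its *core*. The rest of the cell has mass at most $C_\epsilon$. Finally, $|dv/d\mu|\le C$ gives $\Lambda\ge c\log(m/v_+)$, so $\Lambda\to\infty$ as $m\to\infty$.

Stability will rest on the following property of one cell. For $\operatorname{Re}\lambda\ge0$ put

$$\gamma=ve^{-\eta},\quad z=\frac{\lambda}{\lambda+\gamma},\quad Z=\int_0^\Lambda z\,dx,\quad T=\int_0^\Lambda\frac{dx}\gamma,\quad\lambda_1=\min(|\lambda|,1).$$

Note that $\gamma\ge c$, $\operatorname{Re}z\ge|z|^2$ and $|z|\le C\lambda_1$.

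**Lemma 1.** *Let $\epsilon$ be small and $m$ large depending on $\epsilon$. Then $c\epsilon^{-2}\le T\le C\epsilon^{-2}$. For all $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$,*

$$\int_0^\Lambda|z|^2dx\ge c\lambda_1^2,\qquad|1-e^{-Z}|\ge c\lambda_1,$$

*and the $\Lambda$-periodic solution of $R'=z(a-R)$ satisfies*

$$|R|\le C,\qquad\operatorname{Re}\int_0^\Lambda vR\,dx\ge1.$$

The proof is in Appendix A.

### B. Assigning the Oscillators

Join $M=\lfloor L/\Lambda\rfloor$ cells into a circle, and put $n=N/(Mm)$. Then $1/n=O(\delta^3)$. Let $x_i$ be the point at which the accumulated mass is $i/n$, and let $\Delta_i=x_i-x_{i-1}$. Since $av\le Cm$, we have $\Delta_i\ge cM/N$. If $[x_{i-1},x_i]$ meets a ramp, then even $\Delta_i\ge c_\epsilon mM/N$.

Match the $N$ numbers $(\Omega_*-\omega_j)/B$ with the $N$ numbers $\eta(x_i)$ in increasing order. This assigns an oscillator to each position. Next, divide the oscillators into groups of $M'=\lfloor c_1M\rfloor$ consecutive labels, where $c_1$ is a small constant, and permute each group arbitrarily. This produces at least

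$$\frac1N(M'!)^{\lfloor N/M'\rfloor}\ge(c_2/\delta)^N\tag{16}$$

cyclic orders, where $c_2>0$ depends on $\epsilon$ and $m$ but not on $\delta$ or $N$. Fix one assignment and write $\eta_i=(\Omega_*-\omega_{(i)})/B$. We claim that

$$|\eta_i-\eta(x_i)|\le CM/N,\qquad\eta_i-\eta_{i-1}\le\tfrac34\Delta_i.\tag{17}$$

A sublevel set of $\eta$ consists of one arc per cell. The counting functions of the two matched lists therefore differ by at most $CM$, which gives the first bound before the permutation. The permutation changes each $\eta_i$ by at most $Cc_1M/N$.

Inside a volley, $\eta_i<\eta_{i-1}$ before the permutation, so the second bound holds if $c_1$ is small. On an interval that meets a ramp, $\eta(x_i)-\eta(x_{i-1})\le\epsilon\Delta_i$, and the second bound follows from the first if $m$ is large.

We now show that every such assignment is realized by a sequential state.

**Lemma 2.** *Suppose that all gaps of a configuration lie between two fixed positive multiples of $1/n$, and define the weights by (5). Then $\hat r_i=Y_i-y_i$ satisfies $\hat r_i=O(\delta^2)$ and $\hat r_i-\hat r_{i-1}=O(\delta^2/n)$.*

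*Proof.* Here $E_i$ and $S_i$ are of order $n$, and $y_i=O(1)$. Put $\sigma_i=1/S_i$. Using $\sum_je^{-t_{ij}}(t_{ij}-y_i)=0$, we can write

$$\hat r_i=A\sigma_i\sum_{j>i}G(t_{ij},y_i,\sigma_i),\qquad G(t,y,\sigma)=\frac{p(t)(s(t)-y)}{1+\sigma p(t)}-e^{-t}(t-y).$$

By (11), $G$, $\partial_tG$ and $\partial_yG$ are $O(\delta^2e^{-t/2})$, and $\partial_\sigma G=O(e^{-t/2})$. The sum is thus $O(n\delta^2)$.

Passing from $i$ to $i-1$ adds one term and shifts $t$ and $y$ by $O(1/n)$. It changes $S_i=A\sum_jp_{ij}+O(1)$ by $O(1)$, and hence $\sigma_i$ by $O(n^{-2})$. The sum therefore changes by $O(\delta^2+1/n)=O(\delta^2)$. ∎

Consider the compact convex set of $N$-periodic pairs $(r,\rho)$ with

$$|r_i|,\,|\rho_i|\le\delta^{3/2},\qquad|r_i-r_{i-1}|\le\delta/n.$$

Put $\vartheta=\delta^2+\|r\|+\|\rho\|$, with maximum norms. We define trial quantities

$$y_i=\eta_i+\eta_0-r_i,\qquad V_i=n(1+\kappa)+\sum_{l=1}^i\big[(y_l-1)e^{y_l}-\rho_l\big],\qquad q_i=\frac{e^{y_i}}{V_i+e^{y_i}}.$$

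Choose $\eta_0$ so that $V_N=V_0$. The function $(y-1)e^y$ has positive derivative for $y>0$, so by (13) there is a unique small solution, and $\eta_0=O(\vartheta)$. Comparison with (14) gives

$$V_i/n=v(x_i)+\kappa+O(M\vartheta),\qquad q_iy_i=\Delta_i\,\frac{v(x_i)}{v(x_i)+\kappa}\,\big(1+O(M\vartheta)\big)$$

for $|\kappa|\le1/2$. Choose $\kappa$ so that $\sum_iq_iy_i=L$. The sum is strictly decreasing in $\kappa$, and $\sum_i\Delta_i=L(1+O(\delta))$. So there is a unique solution, and $\kappa=O(\vartheta/\delta)=O(\delta^{1/2})$. Both $\eta_0$ and $\kappa$ depend continuously on $(r,\rho)$.

Set $g_i=y_{i-1}-y_i+q_iy_i$. These numbers sum to $L$. By (17) they satisfy $g_i\ge\Delta_i/4-O(\delta^{1/2}/n)$ and $g_i=O(1/n)$. They are therefore the gaps of a configuration $u$ to which Lemma 2 applies. Map

$$(r,\rho)\longmapsto\big(\hat r_i(u),\,D(q_i,y_i)\big)_i.$$

By Lemma 2 and $D=O(1/n)$, this continuous map sends the set into itself. Brouwer's theorem gives a fixed point.

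At the fixed point (9) holds, so $V_ie^{-y_i}$ solves the recursion (7) for $E_i$. That recursion has only one periodic solution, and so does $y_{i-1}=g_i+(1-q_i)y_i$. The trial quantities thus coincide with those of $u$, and $Y_i=y_i+r_i=\eta_i+\eta_0$. This is (6) with $\Omega=\Omega_*+B\eta_0$, so $u$ is a sequential state.

Moreover $\vartheta=O(\delta^2)$ at the fixed point, and hence

$$y_i=\eta(x_i)+O(\delta^2),\qquad v_i:=V_i/n=v(x_i)+O(\delta),\qquad q_iy_i=\Delta_i(1+O(\delta)).\tag{18}$$

Summing (8) gives $u_i-u_0=x_i+O(1)=iL/N+O(1)$ for $0\le i\le N$. The state is therefore a splay state as described in part 3.

### C. Linear Stability

Let $\xi_i$ and $\varpi_{ij}$ be the perturbations of $u_i$ and $w_{ij}$, with $\sum_j\varpi_{ij}=0$. Write $\xi_{ij}=\xi_j-\xi_i$. Then

$$\frac\delta B\dot\xi_i=\sum_jw_{ij}s'(t_{ij})\xi_{ij}+\sum_j\varpi_{ij}s(t_{ij}),\tag{19}$$

$$\tau\dot\varpi_{ij}=(A-w_{ij})p'(t_{ij})\xi_{ij}-(S_i+p_{ij}+d_{ij})\varpi_{ij}-w_{ij}S_i^{(1)}.\tag{20}$$

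The perturbation $S_i^{(1)}$ of $S_i$ is the quantity that preserves $\sum_j\varpi_{ij}=0$. We take $\xi$ modulo constants.

We use a standard result on singular perturbations [17, Ch. 2]. The system $\dot\xi=F_{11}\xi+F_{12}\varpi$, $\tau\dot\varpi=F_{21}\xi+F_{22}\varpi$ is exponentially stable for all large $\tau$ if both $F_{11}$ and the reduced matrix $F_{22}-F_{21}F_{11}^{-1}F_{12}$ have their spectra in the open left half-plane. The fast matrix $F_{11}$ is treated in Appendix B.

Suppose the reduced matrix has an eigenvalue $An\lambda$ with $\operatorname{Re}\lambda\ge0$. For the eigenvector, the right side of (19) equals a constant $\Omega_1$, and the left side of (20) is replaced by $An\lambda\varpi_{ij}$. We show that the eigenvector vanishes.

*Reduction to one equation.* For small $\delta$ we have $c\le y_i\le C$ and $q_i\le\delta^2$. By (8), $t_{ij}$ differs from $\sum_{i<l\le j}q_ly_l$ by at most $C$. Also $P_{ij}=q_j\prod_{i<l<j}(1-q_l)\le Cq_je^{-ct_{ij}}$. Comparing sums with integrals gives

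$$\sum_{j>i}P_{ij}(1+t_{ij})^3\le C,\qquad\sum_{j>i}q_je^{-t_{ij}}(1+t_{ij})^3\le C.\tag{21}$$

Where $p_{ij}=0$, equation (20) forces $\varpi_{ij}=0$. For the other links it gives

$$\varpi_{ij}=(1-z_i)\,\varrho_{ij}\,(w_{ij}\zeta_i-\tilde w_{ij}\xi_{ij}),$$

with

$$z_i=\frac{An\lambda}{An\lambda+S_i},\qquad\varrho_{ij}=\frac{An\lambda+S_i}{An\lambda+S_i+p_{ij}},\qquad\tilde w_{ij}=-\frac{Ap'(t_{ij})}{S_i+p_{ij}}.$$

The constraint fixes $\zeta_i=\sum_j\varrho_{ij}\tilde w_{ij}\xi_{ij}/\sum_j\varrho_{ij}w_{ij}$.

By (11) and (21), $|S_i/(AE_i)-1|$ and $|\varrho_{ij}-1|$ are at most $C\delta^2$. Both $w_{ij}$ and $\tilde w_{ij}$ differ from $P_{ij}$ by at most $C\delta^2(1+t_{ij})^2P_{ij}$. Define

$$b_i=\langle\xi\rangle_i-\xi_i,\qquad h_i=\langle u\xi\rangle_i-\langle u\rangle_i\langle\xi\rangle_i.$$

Substitution into (19) gives

$$b_i=\Omega_1+(1-z_i)h_i+e_i,\qquad|e_i|\le C\delta^2\sum_jP_{ij}(1+t_{ij})^3|\xi_{ij}|.\tag{22}$$

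From (7) we obtain the exact relations

$$\langle\xi\rangle_i-\langle\xi\rangle_{i-1}=q_ib_i,\qquad\sum_{i=1}^Nq_ib_i=0,\qquad h_{i-1}=(1-q_i)(h_i+q_iy_ib_i).\tag{23}$$

We need a bound on $e_i$ whose constant does not depend on $m$. By (23), $\xi_{ij}=b_i-b_j+\sum_{i<l\le j}q_lb_l$. Also $q_l\sum_{j\ge l}P_{ij}F_j=P_{il}\langle F\rangle_{l-1}$. The sum in (22) is therefore at most

$$C|b_i|+C\sum_{l>i}P_{il}(1+t_{il})^3|b_l|.$$

Since $v_iP_{il}/v_l=e^{y_i-y_l}e^{-t_{il}}/E_l\le Cq_le^{-t_{il}}$, (21) yields

$$v_i|e_i|\le C\delta^2\max_lv_l|b_l|.\tag{24}$$

Put $k_i=v_ih_i$. By (22) and (24), $\max_lv_l|b_l|\le2\|k\|+O(|\Omega_1|)$. The recursions for $V_i$ and $h_i$ combine to

$$k_{i-1}=e^{-q_iy_i}(k_i+q_iy_iv_ib_i).$$

Interpolate $k$ linearly between the points $x_i$. By (18), $S_i/(An)=\gamma(x_i)(1+O(\delta))$. Using $q_i=O(\delta^3)$, we obtain on the circle of length $M\Lambda$

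$$k'=\tilde zk-v\Omega_1+F,\qquad|F|\le C\delta^2\|k\|+O(\delta|\Omega_1|).\tag{25}$$

Here $\tilde z=z_iq_iy_i/\Delta_i$ on $(x_{i-1},x_i)$, so that $\tilde z=z(1+O(\delta))$ and $\operatorname{Re}\tilde z\ge|z|^2/2$.

Let an overbar denote the mean over the circle. The constraint $\sum_iq_ib_i=0$ becomes

$$\Omega_1\overline{1/\eta}+\overline{ak/(\lambda+\gamma)}=O\Big(\delta|\Omega_1|+\frac{\delta\|k\|}{1+|\lambda|}+\delta^2\|k\|\Big).\tag{26}$$

It suffices to show that $\Omega_1=0$ and $k=0$. Then $b=0$, so $\xi$ is constant and $\varpi=0$.

*Case $|\lambda|MT\ge1$.* Here $1/\lambda_1\le MT=O(1/\delta)$. The periodic solution of $f'=\tilde zf+G$ is

$$f(x)=-\int_x^\infty e^{-\int_x^{x'}\tilde z}\,G(x')\,dx'.$$

By Lemma 1 it obeys $\|f\|\le C\Lambda\lambda_1^{-2}\|G\|$. Since $\delta M\Lambda\le2\pi$,

$$\delta^2\Lambda\lambda_1^{-2}\le\delta^2\Lambda M^2T^2\le4\pi^2T^2/\Lambda.$$

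Now $T$ is bounded independently of $m$, while $\Lambda\to\infty$. For large $m$, a source term bounded by $C\delta^2\|f\|$ thus contributes at most $\|f\|/2$ to $\|f\|$. This is the last condition on $m$.

Let $k^\circ$ be the $\Lambda$-periodic solution of $k^{\circ\prime}=zk^\circ-v$. Lemma 1 gives $\|k^\circ\|=O(1/\lambda_1)$. The difference $f=k-\Omega_1k^\circ$ solves the equation above with

$$G=F+\Omega_1(\tilde z-z)k^\circ,\qquad|G|\le C\delta^2\|f\|+O(\delta|\Omega_1|).$$

Hence $\|f\|=O(\delta\lambda_1^{-2}|\Omega_1|)$, and therefore $\|k\|=O(|\Omega_1|/\lambda_1)$. Equation (25) now reads $k'=zk-v\Omega_1+O(\delta|\Omega_1|)$. With $R$ from Lemma 1,

$$(kR)'=azk-\Omega_1vR+O(\delta|\Omega_1|).$$

Average this over the circle and insert the result into $\lambda$ times (26):

$$\Omega_1\big(\lambda\,\overline{1/\eta}+\overline{vR}\big)=O\big(\delta(1+|\lambda|)\,|\Omega_1|\big).$$

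By Lemma 1, the bracket has real part at least $1/\Lambda$, and $\overline{vR}$ is bounded. The modulus of the bracket is thus at least a fixed positive multiple of $1+|\lambda|$. For small $\delta$ this forces $\Omega_1=0$, and then $k=0$.

*Case $|\lambda|MT<1$.* Here $\lambda=O(\delta)$, and (25) becomes

$$k'=\lambda k/\gamma-v\Omega_1+O(\delta^2\|k\|+\delta|\Omega_1|).\tag{27}$$

Averaging gives $\Omega_1=O(\delta\|k\|)$. So $k$ varies by only $O(\delta\|k\|)$ across a cell, and $\overline{\psi k}=\bar\psi\,\bar k+O(\delta\|k\|)$ for $\psi=a/\gamma$ and for $\psi=1/\gamma$.

Equation (26) now yields $\bar k=O(\delta\|k\|)$. Averaging (27) again gives $\Omega_1=O(\delta^2\|k\|)$. Consequently

$$\oint|k'|\,dx\le\big(|\lambda|MT+O(\delta)\big)\|k\|.$$

On a circle, $|k-\bar k|\le\frac12\oint|k'|\,dx$. Hence $\|k\|\le(\frac12+O(\delta))\|k\|$, so $k=0$ and $\Omega_1=0$.

The vector field (1), (2) is $C^1$ near a state with distinct phases, so linear stability implies exponential stability. All the sequences counted in (16) are therefore stable. Since $\epsilon$ and $m$ depend only on $Q,\chi,A,B$, this proves part 3.

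### D. Training

Impose the phases of a sequential state, and fix a row $w_j=w_{ij}$. Equation (2) becomes

$$\tau\dot w=\mathsf Mw-(\mathbf 1^{\mathsf T}\mathsf Mw)\,w,\qquad(\mathsf Mw)_j=Ap_j\sum_lw_l-(p_j+d_j)w_j.$$

As for the quasispecies equation [18], its solution is $e^{\mathsf Mt/\tau}w(0)$ normalized to sum one.

Under the linear flow, the components with $p_j=0$ do not grow. The other components are positive for $t>0$. The block of $\mathsf M$ acting on them has positive entries, and (5) is a positive eigenvector of this block with eigenvalue $S_i>0$. By the Perron–Frobenius theorem, the normalized solution converges to (5). If the state is stable, the network thus enters its basin of attraction in finite time. This proves part 4.

## V. Conclusion

We have found the onset and the capacity of sequential firing for a narrow, fixed plasticity window and $N\ge\tau_p^{-4}$. Sequences appear when $\hat K/N$ exceeds approximately $B_c/\tau_p$, a value that does not depend on $N$. The transition is abrupt. For any fixed $B<B_c$ and small $\tau_p$ there is no sequence. For any fixed $B>B_c$ the logarithm of the number of stable sequences is already $N[\log(1/\tau_p)+O(1)]$.

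Large networks also differ from the small ones simulated in [9] in their frequencies. There the splay states had a broad frequency distribution. Here all sequential states share the frequency (3) up to $O(\tau_p^2)$, and this frequency weights the slow oscillators more heavily than the fast ones.

The argument leading to (5) does not use the smoothing of the rule. It shows that for $\alpha>\hat K$ an oscillator with a potentiated input retains no input from an oscillator behind it. The two-loop states described in [9] contain such an oscillator, which suggests that they are slow transients rather than fixed points.

We have not estimated the basins of attraction or how slow the plasticity must be, and we do not claim that every sequential state is stable. The crossover between the ring regime $N\tau_p\ll1$ and the regime treated here also remains open.

## Appendix A: Response of a Single Cell

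We prove Lemma 1. Put $\ell=\epsilon^{-2}$ and $a_0=a(1)$. On the plateau, $\gamma$ is of order one and $|z|$ is of order $\lambda_1$. Off the plateau, the Gaussian lower bound on $v$ and (15) give $\int dx/\gamma\le C\epsilon^{-1/2}$. This proves the bounds on $T$ and on $\int|z|^2$. The plateau part $Z_p$ of $Z$ satisfies

$$\operatorname{Re}Z\ge\operatorname{Re}Z_p\ge c\lambda_1^2/\epsilon^2.$$

*A cancellation.* By (14), $\int_0^\Lambda(1/\eta-1)\,dx/v=\int_0^\Lambda(1/v)'\,dx=0$. Hence

$$\int_0^\Lambda\frac{a-a_0}{\gamma}\,dx=\int_0^\Lambda\frac{1/\eta-e^{\eta-1}}{v}\,dx=\int_0^\Lambda\frac{2-1/\eta-e^{\eta-1}}{v}\,dx.$$

The last numerator is at most $C(\eta-1)^2$ in modulus. The Gaussian bound and (15) therefore bound the integral by $C\sqrt\epsilon$. The plateau contributes at most $C\epsilon^2$ to the first integral, so the bound $C\sqrt\epsilon$ also holds with the plateau removed.

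*The value $R(0)$.* By periodicity,

$$R(0)-a_0=\frac{I_p+e^{-Z_p}I_r}{1-e^{-Z}},$$

where

$$I_p=\int_{-\ell}^0(a-a_0)\,z\,e^{-\int_x^0z}\,dx,\qquad I_r=\int_{-\Lambda}^{-\ell}(a-a_0)\,z\,e^{-\int_x^{-\ell}z}\,dx.$$

Clearly $|I_p|\le C\epsilon^2\lambda_1$. For $|\lambda|\le1$, use $|z|\le|\lambda|/\gamma$ and $|z-\lambda/\gamma|\le|\lambda|^2/\gamma^2$ to replace $ze^{-\int z}$ by $\lambda/\gamma$ in $I_r$. The total error is at most $C|\lambda|^2/\epsilon$. For $|\lambda|\ge1$, integration by parts gives $|I_r|\le C$, because $a$ has total variation at most $C$ on a cell. In both cases

$$|I_r|\le C\big(\sqrt\epsilon\,\lambda_1+\lambda_1^2/\epsilon\big).$$

If $|\lambda|T\ge1$, then $\lambda_1\ge c\epsilon^2$. Thus $|1-e^{-Z}|\ge1-e^{-\operatorname{Re}Z_p}\ge c\lambda_1$, and

$$|R(0)-a_0|\le|I_p|+\frac{|I_p|+|I_r|}{\operatorname{Re}Z_p}\le C\sqrt\epsilon.$$

If $|\lambda|T<1$, then $|\lambda|\le C\epsilon^2$ and $|Z-\lambda T|\le C\epsilon^2|\lambda|T$. Thus $|1-e^{-Z}|\ge c|\lambda|/\epsilon^2$, and the same two conclusions follow.

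*Positivity.* For $0\le x\le\Lambda$,

$$R(x)=a(x)+(R(0)-a_0)e^{-\int_0^xz}-\int_0^xe^{-\int_{x'}^xz}\,da(x'),$$

where $a(x)$ stands for $a(\eta(x))$. This gives $|R|\le C$.

Let $x$ lie in the core. On the volley $a$ increases, so that part of the last integral has modulus at most $a(x)-a(\eta_+)$. On $[0,x_+]$ we have $0\le-a'\le C\epsilon$. Therefore

$$\operatorname{Re}R(x)\ge a(\eta_+)-C\sqrt\epsilon-C\epsilon\int_0^{x_+}\Big(\operatorname{Re}e^{-\int_{x'}^xz}\Big)_-dx',$$

where $(\cdot)_-$ is the negative part.

The range $x'\le\epsilon^{-1/2}$ contributes at most $\epsilon^{-1/2}$ to this integral. Beyond it, $v'/v\ge c\sqrt\epsilon$ on the ramp. Together with (15) this gives

$$\int_{x'}^x|z|\le\frac{C|\lambda|}{\sqrt\epsilon\,v(x')}.$$

The integrand vanishes unless this quantity exceeds $\pi/2$, which requires $v(x')\le C|\lambda|/\sqrt\epsilon$.

The points with $|\lambda|<v(x')\le C|\lambda|/\sqrt\epsilon$ form an interval of length at most $C\epsilon^{-1/2}\log(1/\epsilon)$. On the interval where $v\le|\lambda|$ we have $\operatorname{Re}z\ge|z|^2\ge1/4$. There the integrand decays exponentially away from the right end, and it contributes at most 4.

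Hence, on the core and for small $\epsilon$,

$$\operatorname{Re}R\ge a(\eta_+)-C\sqrt\epsilon\log(1/\epsilon)\ge a(\eta_+)/2.$$

The core carries all but $C_\epsilon$ of the mass $m$. Thus $\operatorname{Re}\int_0^\Lambda vR\,dx\ge cm-C_\epsilon\ge1$ for large $m$. ∎

## Appendix B: Stability at Fixed Weights

Suppose $F_{11}$ has an eigenvalue $B\sigma/\delta$ with $\operatorname{Re}\sigma\ge0$. The estimates leading to (22) and (24) give

$$b_i+e_i=\sigma\xi_i+\text{const},\qquad e_i=O(\delta^2\|b\|).$$

If $\sigma=0$, then $\sum_iq_ib_i=0$ shows that the constant is $O(\delta^2\|b\|)$. Hence $b=0$ and $\xi$ is constant, a contradiction.

If $\sigma\ne0$, absorb the constant into $\xi$. Put $\zeta=\sigma/(1+\sigma)$ and $\Xi=\max_i|\langle\xi\rangle_i|$. Then $b_i=\zeta\langle\xi\rangle_i-e_i/(1+\sigma)$, so $\|b\|\le2|\zeta|\Xi$. In particular $\Xi>0$, since $b\neq0$. By (23),

$$\langle\xi\rangle_{i-1}=(1-q_i\zeta)\langle\xi\rangle_i+O(q_i\delta^2|\zeta|\Xi).$$

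Since $\operatorname{Re}\zeta\ge|\zeta|^2$, we have $|1-q_i\zeta|\le1-q_i|\zeta|^2/2$. Choosing $i$ with $|\langle\xi\rangle_{i-1}|=\Xi$ gives $\zeta=O(\delta^2)$.

Then $\langle\xi\rangle_i$ varies around the circle by at most $L\|b\|=O(\delta\Xi)$. Hence $b_i=\zeta\langle\xi\rangle_0(1+O(\delta))$ for all $i$, with $\langle\xi\rangle_0\ne0$. This contradicts $\sum_iq_ib_i=0$. ∎

## References

[1] I. R. Fiete, W. Senn, C. Z. H. Wang, and R. H. R. Hahnloser, Neuron **65**, 563 (2010).

[2] M. Abeles, *Corticonics* (Cambridge University Press, 1991).

[3] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).

[4] S. H. Strogatz, Physica D **143**, 1 (2000).

[5] G.-Q. Bi and M.-M. Poo, J. Neurosci. **18**, 10464 (1998).

[6] Y. L. Maistrenko, B. Lysyansky, C. Hauptmann, O. Burylko, and P. A. Tass, Phys. Rev. E **75**, 066207 (2007).

[7] Y. K. Takahashi, H. Kori, and N. Masuda, Phys. Rev. E **79**, 051904 (2009).

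[8] S. Royer and D. Paré, Nature **422**, 518 (2003).

[9] C. B. Picallo and H. Riecke, Phys. Rev. E **83**, 036206 (2011); arXiv:1008.0333.

[10] S.-Y. Ha, S. E. Noh, and J. Park, SIAM J. Appl. Dyn. Syst. **15**, 162 (2016).

[11] S.-Y. Ha, J. Lee, Z. Li, and J. Park, SIAM J. Appl. Dyn. Syst. **17**, 1560 (2018).

[12] R. Berner, E. Schöll, and S. Yanchuk, SIAM J. Appl. Dyn. Syst. **18**, 2227 (2019).

[13] R. Cestnik and E. A. Martens, Chaos **35**, 013109 (2025).

[14] I. Ratas, K. Pyragas, and P. A. Tass, Sci. Rep. **11**, 9840 (2021).

[15] A. Ogranovich, T. Guo, A. R. Venkatakrishnan, M. Shapiro, F. Bullo, and F. Pasqualetti, arXiv:2604.01469 (2026).

[16] T. Guo and F. Pasqualetti, arXiv:2607.18439 (2026).

[17] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design* (Academic Press, 1986).

[18] C. J. Thompson and J. L. McBride, Math. Biosci. **21**, 127 (1974).
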